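# SECOND-ORDER SUFFICIENT CONDITIONS FOR BILINEAR PARABOLIC SYSTEMS: INFINITE HORIZONS, UNBOUNDED CONTROL OPERATORS, AND SHARP INTEGRABILITY OF THE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when positivity of the Hessian on the critical cone implies quadratic growth in Tikhonov-regularized tracking problems for bilinear parabolic systems with a bounded convex set of controls. El Mezegueldy recently proved this implication on a finite horizon, for bounded control operators and regular states. We first prove it under weaker estimates, which involve only the reference state and its adjoint. This covers a class of unbounded control operators, noncompact Gelfand triples, and infinite horizons, provided that the adjoint state has finite energy. We then consider box-constrained reaction control on a finite horizon and a bounded Lipschitz domain in $\mathbb R^d$, with Neumann conditions and data in a scale of $L^p$ type, $p\ge2$. Positivity is equivalent to quadratic growth if $p\ge d$, and already if $p\ge d/2$ when there is no terminal cost. Counterexamples show that both exponents are optimal in this scale. For cooperative systems with a running cost, nonnegative forcing, and uniformly positive initial states, positivity is sufficient for energy data in every dimension.

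**Keywords.** Bilinear control; Critical exponents; Infinite horizon; Quadratic growth; Second-order conditions.

**2020 Mathematics Subject Classification.** 49K27, 49K20, 35Q93.

## 1. Introduction

When a control regulates a growth rate, a reaction rate, or a drift, it multiplies the state, and the resulting optimization problem is in general nonconvex. Local optimality is then usually verified by a second-order test. The Hessian contains a product of the control direction, the linearized state, and the adjoint state. The validity of the test therefore depends on the regularity of the trajectories, and this paper examines how much regularity is needed.

In a Gelfand triple $V\hookrightarrow Y\hookrightarrow V^*$, consider the system
$$\dot y(t)=Ay(t)+B(u(t),y(t))+f(t),\quad t\in(0,T),\qquad y(0)=y_0. \tag{1.1}$$
The control takes values in a Banach space $U$ embedded in a Hilbert space $H$. The aim is to minimize
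$$J(u)=\frac a2\|y_u(T)-y_T\|_Y^2+\frac b2\int_0^T\|y_u-y_d\|_Y^2\,dt+\frac r2\int_0^T\|u\|_H^2\,dt \tag{1.2}$$
over a bounded convex set $U_{\rm ad}$, where $a,b\ge0$ and $r>0$. For a stationary control $\bar u$ with critical cone $C_{\bar u}$, the test reads
$$J''(\bar u)(v,v)>0\qquad\text{for all }v\in C_{\bar u}\setminus\{0\}. \tag{1.3}$$

El Mezegueldy [10, Theorem 5.3] proved that (1.3) implies quadratic growth in $L^2(0,T;H)$ when $T<\infty$, the embedding $V\hookrightarrow Y$ is compact, and $B:U\times Y\to Y$ is bounded. That theorem also requires the data, the states, and the adjoint states to lie in a smaller space $X$, to which $B$ has suitable extensions [10, Assumption 5.1]. For reaction control, the controlled components must then be bounded functions. Infinite horizons and unbounded operators are left open in [10, Section 7].

Our contributions are the following.

First, Theorem 4.1 proves sufficiency of (1.3) under Assumption 4.1, which restricts no trajectories other than the reference state and its adjoint. It contains [10, Theorem 5.3]. For control operators satisfying a Ladyzhenskaya-type inequality and a local compactness condition, it applies to all energy data, without compactness of $V\hookrightarrow Y$. It allows $T=\infty$ without a stability hypothesis, provided that $a=0<b$ and the adjoint state has finite energy. Growth holds whenever either the control or the state is close to its reference value.

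Second, we treat reaction–diffusion systems with box constraints and Neumann conditions, for $T<\infty$, on a bounded Lipschitz domain in $\mathbb R^d$. For the data classes $\mathcal D_p$, $p\ge 2$, defined in (5.2), Theorems 5.1 and 6.1 give the exact range of validity of the test:

| Cost | (1.3) implies local optimality for all such systems with data in $\mathcal D_p$ | Case $p=2$ |
|---|---|---|
| $a>0$ | if and only if $p\ge d$ | $d\le2$ |
| $a=0<b$ | if and only if $p\ge d/2$ | $d\le4$ |

In these ranges, (1.3) is equivalent to quadratic growth. Outside them, we construct a stationary control with $C_{\bar u}=\{0\}$ that is not a local minimizer even in $L^\infty$. In particular, the regularity assumption of [10] cannot simply be deleted. At the endpoint $p=d/2$, we only have a bound on the mean oscillation of the adjoint state. We commute the adjoint state with the heat potential, and absorb the remaining singular term into the first variation by means of the box constraints.

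Third, for cooperative systems with $b>0$, nonnegative forcing, and uniformly positive initial states, Theorem 5.1 shows that (1.3) is sufficient for energy data in every dimension.

The standard route from (1.3) to growth is the theorem of Casas and Tröltzsch [7], which is used in [10]. It requires $J'$ and $J''$ to extend continuously to the Hilbert space of controls at all points near $\bar u$, and we do not assume this. In bilinear parabolic problems, such extensions have been obtained for finitely many time-dependent controls [2], or from boundedness of the state and adjoint [6]. The recent paper [12] treats a scalar control and a bounded control operator on a finite horizon, with a sparsity term. On infinite horizons, positivity is known to suffice for discounted semilinear problems with additive controls [5]. The bilinear wave result [11] assumes coercivity of the Hessian, and so does the abstract result [13], as discussed in [10]. We know of no earlier determination of the exponents above.

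Several of our tools are borrowed. The contradiction argument follows [4, 7], and growth on neighborhoods of the state was studied in [3]. Exact increment formulas are used in [1], and also in [21], where control and state increments are normalized together. The first variation compensates for negative curvature in the bang-bang theory of [8]. Lemma 5.3 is a parabolic version of Chanillo's commutator estimate [9], proved by Hedberg's method [16]. Lemma 5.5 uses the relative entropy computation of [19].

Section 2 fixes the framework, and Section 3 expands the cost. Section 4 proves the abstract theorem. Section 5 treats reaction–diffusion systems, Section 6 gives the counterexamples, and Section 7 concludes.

## 2. The State and Adjoint Equations

Let $V,Y,H$ be separable real Hilbert spaces. The embeddings $V\hookrightarrow Y\hookrightarrow V^*$ are continuous and dense, and $\langle\cdot,\cdot\rangle$ denotes both the duality pairing and the inner product of $Y$. Replacing $H$ by the closure of $U$, we assume that $U$ is dense in $H$. For $0<T\le\infty$, let $U_2=L^2(0,T;H)$, with norm $\|\cdot\|_2$ and inner product $(\cdot,\cdot)_2$. Put
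$$W(0,t)=\{y\in L^2(0,t;V):\dot y\in L^2(0,t;V^*)\},\qquad \mathcal E(t)=L^2(0,t;V)\cap L^\infty(0,t;Y),$$
and $\mathcal E=\mathcal E(T)$. The following assumption is in force throughout.

**Assumption 2.1.**

1. $A:V\to V^*$ is bounded and linear, and $B:U\times V\to V^*$ is bounded and bilinear.
2. $U_{\rm ad}\subset U_2$ is nonempty and convex, and its elements take values in a fixed bounded subset of $U$. For $u\in U_{\rm ad}$, the operators $A_u(t)=A+B(u(t),\cdot)$ are weakly measurable in $t$ and satisfy
$$-\langle A_u(t)y,y\rangle\ge\alpha\|y\|_V^2-\alpha_0\|y\|_Y^2,$$
with $\alpha>0$ and $\alpha_0\ge0$ independent of $u$ and $t$.
3. $y_0,y_T\in Y$, $y_d\in L^2(0,T;Y)$, and $f\in L^2(0,T;V^*)$. If $T=\infty$, then $a=0<b$.

We call the data in (3) *energy data*. Terms with zero weight are always omitted.

By Lions' theorem [18, Chapter III], (1.1) has a unique solution $y_u\in W(0,t)\hookrightarrow C([0,t];Y)$ for each finite $t\le T$, and it depends continuously on $(y_0,f)$. If $T=\infty$ and $J(u)<\infty$, then $y_u\in L^2(0,\infty;Y)$, so the energy inequality gives $y_u\in W(0,\infty)$. Elements of this space tend to zero in $Y$ at infinity.

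**Definition 2.1.** A control $\bar u\in U_{\rm ad}$ with $J(\bar u)<\infty$ and state $\bar y$ is *stationary* if there is $\bar\phi\in W(0,T)$ such that
$$-\dot{\bar\phi}=A_{\bar u}^*\bar\phi+b(\bar y-y_d),\qquad \bar\phi(T)=a(\bar y(T)-y_T)\ \text{ if }T<\infty, \tag{2.1}$$
and
$$J'(\bar u)v:=\int_0^T\langle B(v,\bar y),\bar\phi\rangle\,dt+r(\bar u,v)_2\ge0\qquad\text{for all }v\in U_{\rm ad}-\bar u.$$

For $T<\infty$, this is the usual first-order necessary condition. For $T=\infty$, the existence of $\bar\phi$ is part of the definition. From now on, $\bar u$ denotes a stationary control.

## 3. Expansion of the Cost Functional

We use an exact identity in place of Taylor's formula. Define
$$q(v,w)=\frac r2\|v\|_2^2+\frac b2\|w\|_{L^2(0,T;Y)}^2+\frac a2\|w(T)\|_Y^2,\qquad \mathcal B(v,w)=\int_0^T\langle B(v,w),\bar\phi\rangle\,dt.$$

**Lemma 3.1.** *Let $u\in U_{\rm ad}$ with $J(u)<\infty$, and put $v=u-\bar u$ and $w=y_u-\bar y$. Then*
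$$J(u)-J(\bar u)=N(u)^2+\mathcal B(v,w),\qquad N(u)^2:=J'(\bar u)v+q(v,w). \tag{3.1}$$

*Proof.* We have $w(0)=0$ and
$$\dot w=A_uw+B(v,\bar y)=A_{\bar u}w+B(v,\bar y)+B(v,w). \tag{3.2}$$
Integrating $\frac d{dt}\langle w,\bar\phi\rangle$ and using (2.1) gives
$$a\langle w(T),\bar y(T)-y_T\rangle+b\int_0^T\langle w,\bar y-y_d\rangle\,dt=\int_0^T\langle B(v,\bar y),\bar\phi\rangle\,dt+\mathcal B(v,w).$$
Expanding the three squares in (1.2) yields (3.1). □

We seek the following growth property.

**(G)** *There are $\delta,\rho>0$ such that $J(u)\ge J(\bar u)+\delta N(u)^2$ for every $u\in U_{\rm ad}$ of finite cost with*
$$\min\big\{\|u-\bar u\|_2,\ \|y_u-\bar y\|_{L^2(0,T;Y)}\big\}\le\rho.$$

Since $N(u)^2\ge\frac r2\|u-\bar u\|_2^2$, property (G) implies quadratic growth and strict local optimality in $U_2$.

If (G) fails, there are controls $u_n\in U_{\rm ad}$ of finite cost such that, with $v_n=u_n-\bar u$, $w_n=y_{u_n}-\bar y$, and $N_n=N(u_n)$,
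$$\min\{\|v_n\|_2,\|w_n\|_{L^2(0,T;Y)}\}\to0,\qquad N_n^2+\mathcal B(v_n,w_n)<N_n^2/n. \tag{3.3}$$
In particular, $0<N_n^2\le2|\mathcal B(v_n,w_n)|$ for $n\ge2$. We write $\hat v_n=v_n/N_n$ and $\hat w_n=w_n/N_n$, and pass to subsequences without relabeling.

**Lemma 3.2.** *Assume (3.3). Let $\theta\in[0,1)$ and $q_*,\mathcal B_*\in\mathbb R$ satisfy*
$$q_*\le\liminf_n q(\hat v_n,\hat w_n),\qquad \mathcal B_*\le\liminf_n\frac{\mathcal B(v_n,w_n)+\theta J'(\bar u)v_n}{N_n^2}.$$
*Then $q_*+\mathcal B_*\le0$ and $\mathcal B_*<0$.*

*Proof.* Denote the two sequences by $q_n$ and $\mathcal B_n$, and put $l_n=J'(\bar u)v_n/N_n^2\ge0$. Then $l_n+q_n=1$, and (3.3) gives $(1-\theta)l_n+q_n+\mathcal B_n<1/n$. Hence $q_n+\mathcal B_n<1/n$ and $1-\theta+\mathcal B_n<1/n$. □

## 4. Optimality Conditions

### 4.1. Assumptions at the reference control

**Assumption 4.1.** The following hold for a.e. $t$ and all $h\in U$, $\psi\in V$.

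1. There are $C>0$ and $k\in L^2(0,T)$ with
$$|\langle B(h,\bar y(t)),\psi\rangle|\le\|h\|_H\big(C\|\psi\|_V+k(t)\|\psi\|_Y\big).$$
2. $\langle B(h,\psi),\bar\phi(t)\rangle=(h,\Gamma(t)\psi)_H$, where $\Gamma(t):V\to H$ is compact. For each $\varepsilon>0$, there is $k_\varepsilon\in L^2(0,T)$ with
$$\|\Gamma(t)\psi\|_H\le\varepsilon\|\psi\|_V+k_\varepsilon(t)\|\psi\|_Y.$$
3. For each $e$ in a dense subset of $V$, we have $|\langle B(h,\psi),e\rangle|\le C_e\|h\|_H\|\psi\|_V$.

Case (a) of the next proposition covers the setting of [10]. Case (b) places no condition on the data.

**Proposition 4.1.** *Assumption 4.1 holds in each of the following cases.*

*(a) $T<\infty$, the embedding $V\hookrightarrow Y$ is compact, and $\bar y,\bar\phi\in L^\infty(0,T;X)$ for a Banach space $X$ densely embedded in $Y$. Moreover, $B$ has continuous extensions $H\times X\to Y$, $H\times Y\to X^*$, and $H\times Y\to V^*$.*

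*(b) $T\le\infty$ and $\langle B(h,y),\psi\rangle=(h,\beta(y,\psi))_H$, where $\beta(\cdot,e):V\to H$ is compact for each $e\in V$, and*
$$\|\beta(y,\psi)\|_H\le C\big(\|y\|_V\|\psi\|_Y+\|y\|_Y\|\psi\|_V\big). \tag{4.1}$$

*Proof.* In case (a), the first and third extensions give (1) and (3). The second gives $\|\Gamma(t)\psi\|_H\le C\|\psi\|_Y$, and hence (2).

In case (b), condition (3) is immediate, and (1) holds with $k=C\|\bar y\|_V$. Put $\Gamma(t)=\beta(\cdot,\bar\phi(t))$. The range of $\bar\phi$ is relatively compact in $Y$. We can therefore choose $e_1,\dots,e_j\in V$, orthonormal in $Y$, such that the projection $\Pi$ onto their span satisfies $\sup_t\|(1-\Pi)\bar\phi(t)\|_Y\le\varepsilon$. By (4.1),
$$\|\beta(\psi,(1-\Pi)\bar\phi(t))\|_H\le C\varepsilon\|\psi\|_V+C_\varepsilon\|\bar\phi(t)\|_V\|\psi\|_Y.$$
Ehrling's inequality for the compact operators $\beta(\cdot,e_i)$ gives
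$$\|\beta(\psi,\Pi\bar\phi(t))\|_H\le\|\bar\phi(t)\|_Y\big(\varepsilon\|\psi\|_V+C_\varepsilon\|\psi\|_Y\big).$$
Since $\bar\phi\in\mathcal E$, condition (2) follows. □

**Remark 4.1.** Case (b) includes finitely many controls, $B(h,y)=\sum_ih_iB_iy$, with $B_i\in\mathcal L(V,Y)+\mathcal L(Y,V^*)$. Fokker–Planck drifts with bounded coefficients are of this form. It also includes $B(h,y)=hy$ on any open set $\Omega\subset\mathbb R^2$, with $V=H_0^1(\Omega)$, $Y=H=L^2(\Omega)$, and $U=L^2(\Omega)\cap L^\infty(\Omega)$. Indeed, (4.1) then follows from Ladyzhenskaya's inequality. Compactness follows from Rellich's theorem after approximating $e$ in $L^4$ by test functions.

### 4.2. Second-order sufficient condition

We begin with the linearized equation.

**Lemma 4.1.** *Let Assumption 4.1 hold, $u\in U_{\rm ad}$, and $v\in\operatorname{span}(U_{\rm ad}-\bar u)$. For finite $t\le T$, the solution of $\dot z=A_uz+B(v,\bar y)$, $z(0)=0$, satisfies*
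$$\|z\|_{\mathcal E(t)}\le C\big(\|v\|_2+\|z\|_{L^2(0,t;Y)}\big),\qquad \|z\|_{\mathcal E(t)}\le C_t\|v\|_2. \tag{4.2}$$
*The constants do not depend on $u$ or $v$, and $C$ does not depend on $t$.*

*Proof.* Testing with $z$ and using Assumption 4.1(1), we obtain, for $s\le t$,
$$\tfrac12\|z(s)\|_Y^2+\alpha\|z\|_{L^2(0,s;V)}^2\le\alpha_0\|z\|^2_{L^2(0,t;Y)}+C\|v\|_2\|z\|_{\mathcal E(t)}.$$
This gives the first estimate. For $e^{-\alpha_0s}z(s)$, the same inequality holds without the term in $\alpha_0$, which gives the second. □

Denote the solution for $u=\bar u$ by $z_v$. The maps $v\mapsto z_v$ and $v\mapsto J'(\bar u)v$, and the estimates (4.2), extend by continuity to the closure of $\operatorname{span}(U_{\rm ad}-\bar u)$ in $U_2$. Set
$$C_{\bar u}=\operatorname{cl}_{U_2}\{s(u-\bar u):s\ge0,\ u\in U_{\rm ad}\}\cap\ker J'(\bar u).$$
If $z_v\in L^2(0,T;Y)$, then $z_v\in\mathcal E$ by (4.2). As $\|\Gamma z\|_2\le C\|z\|_{\mathcal E}$, we may define
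$$J''(\bar u)(v,v)=2q(v,z_v)+2(v,\Gamma z_v)_2.$$
This is the usual Hessian [10, (4.9)]. If $z_v\notin L^2(0,T;Y)$, which requires $T=\infty$, we set $J''(\bar u)(v,v)=+\infty$.

The next lemma replaces the Aubin–Lions theorem.

**Lemma 4.2.** *Let Assumption 4.1 hold. If $(\psi_n)$ is bounded in $\mathcal E$ and $\psi_n(t)\rightharpoonup0$ in $Y$ for a.e. $t$, then $\|\Gamma\psi_n\|_2\to0$.*

*Proof.* Fix $\varepsilon>0$. By Assumption 4.1(2),
$$F_n(t):=\big(\|\Gamma(t)\psi_n(t)\|_H-2\varepsilon\|\psi_n(t)\|_V\big)^+\le\big(Ck_\varepsilon(t)-\varepsilon\|\psi_n(t)\|_V\big)^+.$$
Fix $t$ outside a null set. Along the indices with $F_n(t)>0$, the vectors $\psi_n(t)$ are bounded in $V$, and so they tend weakly to zero in $V$. Compactness of $\Gamma(t)$ gives $F_n(t)\to0$. By dominated convergence, $F_n\to0$ in $L^2(0,T)$. Thus $\limsup_n\|\Gamma\psi_n\|_2\le2\varepsilon\sup_n\|\psi_n\|_{\mathcal E}$, and $\varepsilon$ is arbitrary. □

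**Theorem 4.1.** *Let $0<T\le\infty$, let $\bar u$ be stationary, and let Assumptions 2.1 and 4.1 hold. Then (1.3) implies (G).*

*Proof.* Suppose that (G) fails, and take a sequence satisfying (3.3).

**Step 1. Convergence of $N_n$ to zero.** By (3.2) and Lemma 4.1, $\|w_n\|_{\mathcal E}\le CN_n$. Here we use $b>0$ if $T=\infty$. Since the controls are bounded in $U$,
$$N_n^2\le2|\mathcal B(v_n,w_n)|\le C\|w_n\|_{L^2(0,T;V)}\le CN_n.$$
Hence $(w_n)$ is bounded in $\mathcal E$. Also $N_n^2\le2\|v_n\|_2\|\Gamma w_n\|_2$, and both factors are at most $CN_n$. Therefore
$$N_n\le C\min\{\|v_n\|_2,\|\Gamma w_n\|_2\}.$$
Along a subsequence, either $\|v_n\|_2\to0$, or $w_n(t)\to0$ in $Y$ for a.e. $t$. In the second case Lemma 4.2 applies. In both cases $N_n\to0$, and thus $\|v_n\|_2\to0$.

**Step 2. The limit direction.** We may assume that $\hat v_n\rightharpoonup v$ in $U_2$. Closed convex cones are weakly closed, and $0\le J'(\bar u)\hat v_n\le N_n$. Hence $v\in C_{\bar u}$.

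By (3.2), $\zeta_n=\hat w_n-z_{\hat v_n}$ solves
$$\dot\zeta_n=A_{\bar u}\zeta_n+B(v_n,\hat w_n),\qquad\zeta_n(0)=0.$$
The source is bounded in $L^2(0,T;V^*)$. For $e$ as in Assumption 4.1(3), its pairing with $1_{(s,t)}e$ is at most $C_e\|v_n\|_2\|\hat w_n\|_{\mathcal E}\to0$. These functions span a dense subspace of $L^2(0,T;V)$, so the source tends weakly to zero. Thus $\zeta_n\rightharpoonup0$ in $W(0,t)$ for every finite $t\le T$. For such $t$, it follows that
$$\hat w_n\rightharpoonup z_v\ \text{ in }L^2(0,t;V),\qquad \hat w_n(t)\rightharpoonup z_v(t)\ \text{ in }Y.$$

**Step 3. The contradiction.** By weak lower semicontinuity, $z_v\in\mathcal E$ and $q(v,z_v)\le\liminf_n q(\hat v_n,\hat w_n)$. Lemma 4.2 gives $\Gamma\hat w_n\to\Gamma z_v$ in $U_2$, so $\mathcal B(v_n,w_n)/N_n^2\to(v,\Gamma z_v)_2$. Lemma 3.2 with $\theta=0$ yields $J''(\bar u)(v,v)\le0$ and $(v,\Gamma z_v)_2<0$. The latter forces $v\ne0$, which contradicts (1.3). □

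## 5. Application to Coupled Systems

### 5.1. Formulation of the problem

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain, $T<\infty$, $Q=(0,T)\times\Omega$, and $D=d+2$. For $y=(y_1,\dots,y_\ell)$, consider
$$\dot y-\Delta y=\mathsf Cy+uy_1e_1+f,\qquad y(0)=y_0. \tag{5.1}$$
Here $\Delta$ is the Neumann Laplacian, $\mathsf C=(c_{ij})$ is a constant matrix, and $e_1$ is the first unit vector. We take $V=H^1(\Omega)^\ell$, $Y=L^2(\Omega)^\ell$, $U=L^\infty(\Omega)$, $H=L^2(\Omega)$, and, for constants $m<M$,
$$U_{\rm ad}=\{u\in L^\infty(Q):m\le u\le M\}.$$
We suppress $\ell$ in the notation for function spaces, and $\|\cdot\|_s$ denotes the norm of $L^s(Q)$.

For $2\le p<\infty$, the data belong to $\mathcal D_p$ if
$$y_0,y_T\in L^p(\Omega),\qquad y_d\in L^\infty(0,T;L^p(\Omega)),\qquad f\in L^2(0,T;W^{1,p'}(\Omega)^*). \tag{5.2}$$
We consider three alternative hypotheses.

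- **(H1)** The data belong to $\mathcal D_p$ with $p\ge\max\{2,d\}$.
- **(H2)** $a=0$, and the data belong to $\mathcal D_p$ with $p\ge\max\{2,d/2\}$.
- **(H3)** $b>0$, $c_{ij}\ge0$ for $i\ne j$, $f\ge0$, and all components of $y_0$ are bounded below by a positive constant. The data are otherwise arbitrary energy data.

For $d\le2$, (H2) implies (H1). When using (H2), we therefore assume $d\ge3$.

Put
$$\eta=\bar y_1,\qquad\varphi=\bar\phi_1,\qquad g=\eta\varphi+r\bar u\in L^1(Q).$$
Stationarity means that $gv\ge0$ a.e. for every $v\in U_{\rm ad}-\bar u$. For such $v$, we have $J'(\bar u)v=\int_Q|gv|$. The critical cone is
$$C_{\bar u}=\{v\in L^2(Q):\ v\ge0\text{ where }\bar u=m,\ \ v\le0\text{ where }\bar u=M,\ \ gv=0\text{ a.e.}\}.$$
This is the usual cone when $g\in L^2(Q)$.

We use the following classical facts about the Neumann semigroup $P_\tau=e^{\tau\Delta}$, for $\tau$ in a bounded interval; see [15] and [20, Chapter 6]. Its kernel satisfies
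$$c\tau^{-d/2}e^{-C|x-x'|^2/\tau}\le P_\tau(x,x')\le C\tau^{-d/2}e^{-c|x-x'|^2/\tau}. \tag{5.3}$$
For $1\le s_1\le s_2\le\infty$ and some $\gamma\in(0,1)$,
$$\begin{aligned}\|P_\tau h\|_{L^{s_2}(\Omega)}+\tau\|\Delta P_\tau h\|_{L^{s_2}(\Omega)}&\le C\tau^{-\frac d2(\frac1{s_1}-\frac1{s_2})}\|h\|_{L^{s_1}(\Omega)},\\ |P_\tau h(x)-P_\tau h(x')|&\le C\big(|x-x'|/\sqrt\tau\big)^\gamma\|h\|_{L^\infty(\Omega)}.\end{aligned} \tag{5.4}$$
We also use the embedding $\mathcal E\hookrightarrow L^{2D/d}(Q)$ [17, Chapter II].

For points $\mathbf x=(t,x)$, let $\varrho(\mathbf x,\mathbf x')=|x-x'|+|t-t'|^{1/2}$. Balls of radius $\lambda$ for this metric have measure $c\lambda^D$. Set
$$\mathcal KF(t)=\int_0^tP_{t-s}F(s)\,ds,\qquad\mathcal IF(\mathbf x)=\int_Q\varrho(\mathbf x,\mathbf x')^{-d}F(\mathbf x')\,d\mathbf x'.$$
By (5.3), $\mathcal K|F|\le C\mathcal I|F|$. The Young and Hardy–Littlewood–Sobolev inequalities for this metric [14] give
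$$\|\mathcal IF\|_{s_2}\le C\|F\|_{s_1}\qquad\text{if }\ \frac1{s_1}-\frac1{s_2}\le\frac2D, \tag{5.5}$$
where equality is allowed only when $1<s_1<s_2<\infty$.

For $F\in L^1(Q)$ and $u\in U_{\rm ad}$, let $S_uF\in C([0,T];L^1(\Omega))$ be the solution of $z=\mathcal K(\mathsf Cz+uz_1e_1+F)$. Since $\mathcal K^{j+1}|F|\le(T^j/j!)\mathcal K|F|$, Picard iteration gives, at every time and uniformly in $u$,
$$|S_uF|\le C\mathcal K|F|. \tag{5.6}$$
For $F\in L^2(Q)$ this is the weak solution, so $y_u-\bar y=S_u((u-\bar u)\eta e_1)$.

We do not impose Assumption 4.1 in this section, so we define the Hessian directly. For $v\in C_{\bar u}$, put $z_v=S_{\bar u}(v\eta e_1)$ and
$$J''(\bar u)(v,v)=2q(v,z_v)+2\mathcal B(v,z_v),\qquad\mathcal B(v,z)=\int_Qv\varphi z_1. \tag{5.7}$$
The value is $+\infty$ if $q(v,z_v)=\infty$. Otherwise, under any of (H1)–(H3), the last integral converges absolutely, as we check below.

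### 5.2. Estimates for the state and adjoint

**Lemma 5.1.** *For data in $\mathcal D_p$, we have $\bar y,\bar\phi\in L^\infty(0,T;L^p(\Omega))\cap L^{pD/d}(Q)$.*

*Proof.* For $j\ge1$, put
$$\psi_i=\bar y_i\min\{|\bar y_i|,j\}^{p-2},\qquad\xi_i=\bar y_i\min\{|\bar y_i|,j\}^{p/2-1}.$$
Let $G_i$ be the primitive of $\psi_i$ with respect to $\bar y_i$ that vanishes at zero. With constants independent of $j$,
$$c\xi_i^2\le G_i\le\xi_i^2,\qquad\nabla\bar y_i\cdot\nabla\psi_i\ge c|\nabla\xi_i|^2,\qquad|\bar y||\psi|\le C|\xi|^2.$$
Hölder's inequality gives $\|\psi\|_{W^{1,p'}(\Omega)}\le C\|\xi\|_V\|\xi\|_Y^{1-2/p}$. Testing (5.1) with $\psi$, we obtain
$$\frac d{dt}\sum_i\int_\Omega G_i+c\|\xi\|_V^2\le C\big(1+\|f\|_{W^{1,p'}(\Omega)^*}^2\big)\big(1+\|\xi\|_Y^2\big).$$
By Grönwall's inequality, $\xi$ is bounded in $C([0,T];Y)\cap L^2(0,T;V)$, and hence in $L^{2D/d}(Q)$. Letting $j\to\infty$ proves the claim for $\bar y$ and shows that $\bar y(T)\in L^p(\Omega)$. The same argument then applies to (2.1), backward in time. □

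**Lemma 5.2.** *Let $u_n\in U_{\rm ad}$, $u_n\to\bar u$ in $L^2(Q)$, and $F_n\rightharpoonup F$ in $L^1(Q)$. Then $S_{u_n}F_n\to S_{\bar u}F$ in $L^1(Q)$, and the values at time $T$ converge weakly in $L^1(\Omega)$.*

*Proof.* By (5.5) and (5.6), $z_n=S_{u_n}F_n$ is bounded in $L^s(Q)$ for some $s>1$. Since $u_n\to\bar u$ in $L^{s'}(Q)$,
$$z_n=S_{\bar u}F_n',\qquad F_n':=F_n+(u_n-\bar u)z_{n,1}e_1\rightharpoonup F\ \text{ in }L^1(Q).$$
The operator $S_{\bar u}$ is bounded and linear into $C([0,T];L^1(\Omega))$, so both limits hold weakly.

Now $z_n=\mathcal K(\mathsf Cz_n+\bar uz_{n,1}e_1+F_n')$, and $\mathcal K$ maps weakly convergent sequences in $L^1(Q)$ to strongly convergent ones. Indeed, the part of $\mathcal K$ with $t-s<\varepsilon$ has norm at most $\varepsilon$. The remaining part has a bounded kernel, and so yields bounded pointwise convergence. □

The next lemma is needed for the endpoint $p=d/2$.

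**Lemma 5.3.** *Assume (H2) with $d\ge3$, and define $s_0\in(1,2)$ by $1/s_0=1/2+2/D$. Then $\varphi\in L^D(Q)$, and for all $F,G\ge0$,*
$$\int_Q\int_Q\frac{|\varphi(\mathbf x)-\varphi(\mathbf x')|}{\varrho(\mathbf x,\mathbf x')^d}F(\mathbf x)G(\mathbf x')\,d\mathbf x\,d\mathbf x'\le C\|F\|_2\|G\|_{s_0}. \tag{5.8}$$

*Proof.* Choose $\sigma\in(1,s_0)$ with conjugate exponent $\sigma'\ge D$. Let $\lambda_0$ be the $\varrho$-diameter of $Q$. For $\mathbf z\in\mathbb R^{1+d}$ and $0<\lambda\le\lambda_0$, put $R_\lambda(\mathbf z)=\{\mathbf x\in Q:\varrho(\mathbf x,\mathbf z)<2\lambda\}$.

**Step 1. Mean oscillation.** Since $a=0$, Lemma 5.1 gives
$$\varphi(t)=\int_t^TP_{s-t}h(s)\,ds,\qquad h=(\mathsf C^{\top}\bar\phi)_1+\bar u\varphi+b(\eta-y_{d,1})\in L^\infty(0,T;L^{d/2}(\Omega)).$$
Put $\varphi^\lambda(t)=P_{\lambda^2}\varphi(t)$. From (5.4),
$$\begin{aligned}|\varphi^\lambda(t,x)-\varphi^\lambda(t,x')|&\le C|x-x'|^\gamma\int_0^\infty(\tau+\lambda^2)^{-1-\gamma/2}d\tau\le C(|x-x'|/\lambda)^\gamma,\\ |\partial_t\varphi^\lambda|&\le C\lambda^{-2}+C\int_0^\infty(\tau+\lambda^2)^{-2}d\tau\le C\lambda^{-2},\\ \|\varphi(t)-\varphi^\lambda(t)\|_{L^{\sigma'}(\Omega)}&\le C\int_0^\infty\!\!\int_\tau^{\tau+\lambda^2}s^{-2+d/(2\sigma')}\,ds\,d\tau\le C\lambda^{d/\sigma'}.\end{aligned}$$
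The first two estimates bound the oscillation of $\varphi^\lambda$ on $R=R_\lambda(\mathbf z)$ by a constant. Together with the third, this gives a number $c_R$ such that
$$\|\varphi-c_R\|_{L^{\sigma'}(R)}\le C\lambda^{D/\sigma'}. \tag{5.9}$$
Taking $R=Q$ shows that $\varphi\in L^D(Q)$.

**Step 2. Summation over scales.** Define
$$F_\lambda(\mathbf z)=\Big(\lambda^{-D}\int_{R_\lambda(\mathbf z)}F^\sigma\Big)^{1/\sigma},\qquad\mathcal MF=\sup_\lambda F_\lambda,$$
and likewise for $G$. By the maximal theorem [14], $\mathcal M$ is bounded on $L^s$ for $s>\sigma$. Hölder's inequality and (5.9) give
$$\iint_{R_\lambda(\mathbf z)^2}|\varphi(\mathbf x)-\varphi(\mathbf x')|F(\mathbf x)G(\mathbf x')\le C\lambda^{2D}F_\lambda(\mathbf z)G_\lambda(\mathbf z).$$
If $\lambda/2<\varrho(\mathbf x,\mathbf x')\le\lambda$, both points lie in $R_\lambda(\mathbf z)$ for all $\mathbf z$ in a set of measure $c\lambda^D$. Hence the left side of (5.8) is at most
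$$C\int_{\mathbb R^{1+d}}\sum_{\lambda=2^{-i}\lambda_0,\ i\ge0}\lambda^2F_\lambda G_\lambda\,d\mathbf z.$$
We have $G_\lambda\le\min\{\mathcal MG,\ C\lambda^{-D/s_0}\|G\|_{s_0}\}$. Splitting the sum where these two bounds agree, and using $1-2s_0/D=s_0/2$, we find
$$\sum_\lambda\lambda^2G_\lambda\le C(\mathcal MG)^{s_0/2}\|G\|_{s_0}^{1-s_0/2}.$$
Since $F_\lambda\le\mathcal MF$, the Cauchy–Schwarz inequality and the maximal theorem yield (5.8). □

We can now estimate the contribution of the sets $E_j=\{|\eta|>j\}$, $j\ge0$, on which the state is large.

**Lemma 5.4.** *Under (H1) or (H2), there are finite numbers $\varepsilon_j\to0$ such that, for all $v\in L^2(Q)$,*
$$\int_Q|v\varphi|\,\mathcal I\big(|v\eta|1_{E_j}\big)\le\varepsilon_j\|v\|_2^2+\int_Q|gv|\,\mathcal I|v|. \tag{5.10}$$

*Proof.* Under (H1), Lemma 5.1 gives $\eta,\varphi\in L^D(Q)$. Apply (5.5) with $1/s_1=1/2+1/D$ and $1/s_2=1/2-1/D$. The left side of (5.10) is then at most $C\|\varphi\|_D\|\eta1_{E_j}\|_D\|v\|_2^2$.

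Under (H2), we have $\eta\in L^{D/2}(Q)$. The identity $\eta\varphi=g-r\bar u$ gives
$$|\varphi(\mathbf x)\eta(\mathbf x')|\le|\varphi(\mathbf x)-\varphi(\mathbf x')|\,|\eta(\mathbf x')|+r\|\bar u\|_\infty+|g(\mathbf x')|.$$
Multiply by $\varrho(\mathbf x,\mathbf x')^{-d}|v(\mathbf x)v(\mathbf x')|1_{E_j}(\mathbf x')$ and integrate. By Lemma 5.3, the first term contributes at most $C\|\eta1_{E_j}\|_{D/2}\|v\|_2^2$. By (5.5) and $D>4$, the second contributes at most $C|E_j|^{2/D}\|v\|_2^2$. The third is bounded by the last integral in (5.10). □

For $v\in C_{\bar u}$, the last integral in (5.10) vanishes. Taking $j=0$ shows that the integral in (5.7) converges absolutely under (H1) and (H2).

Under (H3), we work with relative increments of the state.

**Lemma 5.5.** *Assume (H3). There are $c_0>0$, $\theta\in(0,1)$, and $C>0$ such that $\bar y_i\ge c_0$ for all $i$. Moreover, for $u\in U_{\rm ad}$, $v=u-\bar u$, $w=y_u-\bar y$, and $\omega_i=w_i/\bar y_i$,*
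$$-\theta\le\omega_i\le C,\qquad\|\omega_1\|_{2D/d}^2\le C\|v\|_2\|w\|_2.$$

*Proof.* If $z\in W(0,T)$, $\dot z-A_uz\ge0$, and $z(0)\ge0$, then $z\ge0$. This follows by testing with the negative parts and using $c_{ij}\ge0$ for $i\ne j$. Comparison with $ce^{-Ct}(1,\dots,1)$ gives $\bar y_i\ge c_0$. With $\Lambda=M-m$,
$$(\partial_t-A_u)(e^{\pm\Lambda t}\bar y)=e^{\pm\Lambda t}(\pm\Lambda\bar y-v\eta e_1+f).$$
The right side is at least $f$ for the upper sign and at most $f$ for the lower sign. Hence $e^{-\Lambda t}\bar y\le y_u\le e^{\Lambda t}\bar y$, which gives the pointwise bounds with $\theta=1-e^{-\Lambda T}$.

Let $\mathcal H(t)=\sum_i\int_\Omega w_i^2/\bar y_i$. The function $(w,y)\mapsto w^2/y$ has a bounded Lipschitz gradient on the convex set $\{y\ge c_0,\ |w|\le Cy\}$. Mollification in time therefore justifies the chain rule
$$\mathcal H'=\sum_i\big(\langle\dot w_i,2\omega_i\rangle-\langle\dot{\bar y}_i,\omega_i^2\rangle\big).$$
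Inserting the equations, we find
$$\begin{aligned}\mathcal H'+2\sum_i\int_\Omega\bar y_i|\nabla\omega_i|^2={}&\sum_{i,j}c_{ij}\int_\Omega\bar y_j\big(\omega_j^2-(\omega_i-\omega_j)^2\big)-\sum_i\langle f_i,\omega_i^2\rangle\\&+\int_\Omega\big((2u-\bar u)\eta\omega_1^2+2vw_1\big).\end{aligned}$$
By (H3), the right side is at most $C\mathcal H+2\int_\Omega|vw_1|$. Since $\mathcal H(0)=0$ and $\eta\ge c_0$, Grönwall's inequality gives $\|\omega_1\|_{\mathcal E}^2\le C\|v\|_2\|w\|_2$. The embedding $\mathcal E\hookrightarrow L^{2D/d}(Q)$ completes the proof. □

Under (H3), every $v\in C_{\bar u}$ satisfies $v\varphi=-r\bar uv/\eta\in L^2(Q)$. Since $b>0$, the integral in (5.7) converges absolutely whenever $q(v,z_v)<\infty$.

### 5.3. Second-order conditions

**Theorem 5.1.** *Let $\bar u$ be stationary for the box-constrained problem governed by (5.1).*

1. *Under any of (H1), (H2), (H3), condition (1.3) implies (G).*
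2. *Under (H1) or (H2), suppose that $J(u)\ge J(\bar u)+\delta\|u-\bar u\|_2^2$ for all admissible $u$ near $\bar u$ in $L^2(Q)$. Then $J''(\bar u)(v,v)\ge2\delta\|v\|_2^2$ on $C_{\bar u}$.*

*In particular, under (H1) or (H2), condition (1.3), property (G), and quadratic growth in $L^2(Q)$ are equivalent.*

*Proof.* **Step 1. The limit direction.** Suppose that (1.3) holds and (G) fails, and take a sequence satisfying (3.3). If $v_n\to0$ in $L^2(Q)$, then $v_n\eta\to0$ in $L^2(Q)$ by bounded convergence, and so $w_n\to0$ in $L^2(Q)$. We may thus assume in all cases that $\|w_n\|_2\to0$. Then
$$N_n^2\le2(M-m)\|\varphi\|_2\|w_n\|_2\to0.$$
Consequently, $v_n\to0$ in every $L^s(Q)$ with $s<\infty$.

Pass to a subsequence with $\hat v_n\rightharpoonup v$ in $L^2(Q)$. The limit satisfies the sign conditions in $C_{\bar u}$. The functional $v\mapsto\int_Q|gv|$ is convex and lower semicontinuous, and $\int_Q|g\hat v_n|\le N_n$. Hence $gv=0$, and $v\in C_{\bar u}$.

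By Lemma 5.2, $\hat w_n\to z_v$ in $L^1(Q)$ and $\hat w_n(T)\rightharpoonup z_v(T)$ in $L^1(\Omega)$. The $L^2$ norms are weakly lower semicontinuous on $L^1$, so
$$q(v,z_v)\le\liminf_nq(\hat v_n,\hat w_n)\le1.$$
It remains to find $\theta\in[0,1)$ such that
$$\mathcal B(v,z_v)\le\liminf_n\frac{\mathcal B(v_n,w_n)+\theta J'(\bar u)v_n}{N_n^2}. \tag{5.11}$$
Lemma 3.2 then gives $J''(\bar u)(v,v)\le0$ and $v\ne0$, a contradiction.

**Step 2. Proof of (5.11) under (H1) or (H2).** Fix $j$, and put
$$z_n^j=S_{u_n}(\hat v_n\eta1_{Q\setminus E_j}e_1),\qquad z^j=S_{\bar u}(v\eta1_{Q\setminus E_j}e_1).$$
The sources are bounded in $L^2(Q)$. By (5.5) and (5.6), $(z_n^j)_n$ is bounded in $L^s(Q)$ for some $s>2D/d$. Lemma 5.2 and interpolation give $z_n^j\to z^j$ in $L^{2D/d}(Q)$. Since $\varphi\in L^D(Q)$, it follows that $\varphi z_n^j\to\varphi z^j$ in $L^2(Q)$. Hence $\mathcal B(\hat v_n,z_n^j)\to\mathcal B(v,z^j)$.

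By (5.6), Lemma 5.4, and $\int_Q|gv_n|\le N_n^2$,
$$|\mathcal B(\hat v_n,\hat w_n-z_n^j)|\le C\varepsilon_j+C\big\|\mathcal I|v_n|\big\|_\infty,\qquad|\mathcal B(v,z_v-z^j)|\le C\varepsilon_j.$$
Moreover, $\|\mathcal I|v_n|\|_\infty\le C\|v_n\|_D\to0$. Letting first $n\to\infty$ and then $j\to\infty$ proves (5.11) with $\theta=0$.

**Step 3. Proof of (5.11) under (H3).** Take $\theta$ from Lemma 5.5. Since $gv_n\ge0$,
$$\mathcal B(v_n,w_n)=\int_Q(g-r\bar u)v_n\frac{w_{n,1}}\eta\ge-\theta J'(\bar u)v_n-r\int_Q\bar uv_n\frac{w_{n,1}}\eta.$$
By Lemma 5.5 and $b>0$, the functions $\hat w_{n,1}/\eta$ are bounded in $L^{2D/d}(Q)$. They converge to $z_{v,1}/\eta$ in $L^1(Q)$, and hence in $L^2(Q)$. Therefore
$$-r\int_Q\bar u\hat v_n\frac{\hat w_{n,1}}\eta\to-r\int_Q\bar uv\frac{z_{v,1}}\eta=\mathcal B(v,z_v).$$
This proves (5.11) and completes part (1).

**Step 4. Necessity.** Let $v\in C_{\bar u}$. Set $v^j=v$ where $|v|\le j$ and $\bar u\notin(m,m+1/j)\cup(M-1/j,M)$, and set $v^j=0$ elsewhere. For small $s>0$, the control $\bar u+sv^j$ is admissible. As $s\downarrow0$, we have $(y_{\bar u+sv^j}-\bar y)/s\to z_{v^j}$ in $C([0,T];Y)$. Since $gv^j=0$, Lemma 3.1 gives
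$$J''(\bar u)(v^j,v^j)\ge2\delta\|v^j\|_2^2.$$

We have $v^j\to v$ a.e., $|v^j|\le|v|$, and $|z_v-z_{v^j}|\le C\mathcal K|(v-v^j)\eta|$. By (5.5) and Lemma 5.1, $z_{v^j}\to z_v$ in $L^2(Q)$. Since $|v\varphi|\,\mathcal I|v\eta|$ is integrable by Lemma 5.4, dominated convergence gives $\mathcal B(v^j,z_{v^j})\to\mathcal B(v,z_v)$.

If $a>0$, then (H1) holds. For $\psi\in L^2(\Omega)$, the function $t\mapsto P_{T-t}|\psi|$ has norm at most $C\|\psi\|_{L^2(\Omega)}$ in $L^{2D/d}(Q)$. Thus
$$\int_Q|(v-v^j)\eta|\,P_{T-t}|\psi|\le C\|v-v^j\|_2\|\eta\|_D\|\psi\|_{L^2(\Omega)}.$$
By duality, $z_{v^j}(T)\to z_v(T)$ in $Y$. Letting $j\to\infty$ proves part (2). □

**Remark 5.1.** After relabeling the components, the population model of [10, Section 6] is (5.1) with $\ell=2$, $f=0$, $a=0$, and $d\in\{2,3\}$. There the controlled components of the initial and desired states are assumed continuous on $\overline\Omega$. By (H2), square integrability suffices, and $d=4$ is allowed as well.

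## 6. Optimality of the Exponents

The exponents in (H1) and (H2) cannot be lowered, even for a single equation. In the construction below, a small control acts first where the state is large and the adjoint is small. A second control acts shortly afterwards, where the adjoint is large and the state is small. Their interaction outweighs all positive terms in (3.1).

**Theorem 6.1.** *Let $\ell=1$, $\mathsf C=0$, $m=0$, $M=1$, and $p\ge2$. Assume one of the following:*

*(A) $a>0$ and $p<d$;*

*(B) $a=0<b$ and $p<d/2$.*

*Then there are data in $\mathcal D_p$ for which $\bar u=0$ is stationary, $g\in L^\infty(Q)$, and $g>0$ a.e. In particular, $C_{\bar u}=\{0\}$ and (1.3) holds. Nevertheless, there are $v_n\in U_{\rm ad}$ with $\|v_n\|_\infty\to0$ and $J(v_n)<J(0)$.*

*Proof.* We may assume that $0\in\Omega$. Write $\tau=T-t$ and $\zeta=e^{-1/\tau}$. Let $\iota=1$ in case (A) and $\iota=2$ in case (B), and choose $\mu\in(0,1)$ with $\iota+\mu<d/p$. Let $\lambda_{n+1}=\lambda_n^2$, with $\lambda_1$ sufficiently small, and put
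$$\Upsilon_n=\lambda_n^{-\iota-\mu},\qquad\Phi_n=\lambda_n^{\iota-2-\mu},\qquad G_n=\{\lambda_n^2<\tau<4\lambda_n^2,\ |x|<2\lambda_n\}.$$

In Steps 1 and 2, we construct $\bar\phi\in W(0,T)$ and sets $R_n'\subset\{\tau<\lambda_n^2,\ |x|<2\lambda_n\}$ such that
$$0<\bar\phi\le C\lambda_n^{1+\iota}\ \text{ on }G_n,\qquad\bar\phi\le-\Phi_n\ \text{ on }R_n',\qquad|R_n'|\ge c\lambda_n^{D+\mu/2}. \tag{6.1}$$
In addition, $\bar\phi\ne0$ a.e., and $|\bar\phi|+|\partial_t\bar\phi|+|\Delta\bar\phi|$ is bounded by a constant times a negative power of $\tau$.

**Step 1. The adjoint in case (A).** Put $\nu=\mu/(2D)$ and $\kappa_n=\lambda_n^{1+\nu}$, and fix an integer $K$ with $2\nu K\ge5$. Choose $\vartheta\in C_c^\infty(\{1<|x|<2\})$ such that $\Psi=\Delta^K\vartheta\le-2$ on some ball $B'$. Define
$$\psi_j=\Phi_j\Psi(\cdot/\kappa_j),\qquad\phi_T=|x|^2+\sum_{j\ge1}\psi_j,\qquad\bar\phi=P_\tau\phi_T.$$
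The $\psi_j$ have disjoint supports, and $\phi_T\in L^p(\Omega)$ because $\sum_j\Phi_j\kappa_j^{d/p}<\infty$. The power bounds follow from (5.4). For $\tau>0$, the function $P_\tau\phi_T$ is real analytic in $\Omega$, and it is nonzero because $P_\tau$ is injective. Hence $\bar\phi\ne0$ a.e.

On $G_n$, estimate (5.3) gives $c\lambda_n^2\le P_\tau(|x|^2)\le C\lambda_n^2$. For $j\ge n$, iterating (5.4) in $L^\infty(\Omega)$ gives
$$|P_\tau\psi_j|\le C\Phi_j(\kappa_j/\lambda_n)^{2K}\le C\lambda_j^{2\nu K-2}\le C\lambda_j^3.$$
For $j<n$, the supports lie in $\{|x|\ge\kappa_{n-1}\}$, and $\kappa_{n-1}\ge\lambda_n^{3/4}$. By (5.3), these terms contribute at most $C\Phi_n\exp(-c\lambda_n^{-1/2})\le C\lambda_n^3$ in total. The constants do not depend on $\lambda_1$. Thus the first property in (6.1) holds for small $\lambda_1$.

Let $R_n'=\{\tau<c_1\kappa_n^2,\ x\in\kappa_nB'\}$. Its measure is a constant times $\kappa_n^D=\lambda_n^{D+\mu/2}$. On this set,
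$$P_\tau\psi_n\le\psi_n+\tau\|\Delta\psi_n\|_{L^\infty(\Omega)}\le(-2+Cc_1)\Phi_n.$$
The function $|x|^2$ and the terms with $j<n$ contribute at most $C\Phi_n^{1/2}$. The terms with $j>n$ are supported at distance at least $\kappa_n/2$. By (5.3), and since $\Phi_j\kappa_j^{d/2}\le1$, they contribute at most
$$C\kappa_n^{-d}\sum_{j>n}\Phi_j\kappa_j^d\le C\kappa_n^{-d}\sum_{j>n}\kappa_j^{d/2}\le C.$$
Choosing first $c_1$ and then $\lambda_1$ small proves (6.1).

**Step 2. The adjoint in case (B).** Take $0\le\chi_1\in C_c^\infty(1/4,1)$. Take also a smooth radial function $\chi_2\ge0$ that vanishes for $|x|\ge2$ and is strictly decreasing in $|x|$ for $|x|<2$. Normalize them so that $\chi_1\chi_2\ge2$ on some open set. Put
$$\bar\phi=\zeta-\sum_n\Phi_n\chi_1(\tau/\lambda_n^2)\chi_2(x/\lambda_n).$$
Since $\sum_n\Phi_n\lambda_n^{d/p-2}<\infty$, we have $\bar\phi,\partial_t\bar\phi,\Delta\bar\phi\in C([0,T];L^p(\Omega))$ and $\bar\phi(T)=0$. On every $G_n$, we have $\bar\phi=\zeta$. Thus (6.1) holds, with $R_n'$ the rescaled open set. The summands have disjoint supports in time, with $\tau$ comparable to $\lambda_n^2$ on the $n$th one, which gives the power bounds. For each $\tau>0$, the zero set of $\bar\phi$ is contained in a sphere.

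**Step 3. The state and the data.** Choose $\chi\in C_c^\infty((1,4)\times\{|x|<2\})$ with $0\le\chi\le1$ and $\chi=1$ on $(2,3)\times\{|x|<1\}$. Set
$$\bar y=\zeta\bar\phi+\sum_n\Upsilon_n\chi(\tau/\lambda_n^2,x/\lambda_n),\qquad y_0=\bar y(0),\qquad f=\dot{\bar y}-\Delta\bar y.$$
The $n$th summand has norm at most $C\Upsilon_n\lambda_n^{d/p}$ in $C([0,T];L^p(\Omega))\cap L^2(0,T;V)$. Its contribution to $f$ is bounded by $C\Upsilon_n\lambda_n^{-2}1_{G_n}$. Since $p'\le2<d$, the Sobolev inequality gives
$$\int_{|x|<2\lambda_n}|\psi|\le C\lambda_n^{1+d/p}\|\psi\|_{W^{1,p'}(\Omega)}.$$
That contribution therefore has norm at most $C\Upsilon_n\lambda_n^{d/p}$ in $L^2(0,T;W^{1,p'}(\Omega)^*)$. These bounds are summable, and $\zeta\bar\phi$ contributes a bounded function to $f$.

In case (A), take $y_T=\bar y(T)-\phi_T/a$ and $y_d=\bar y$. In case (B), take $y_T=0$ and $y_d=\bar y+b^{-1}(\partial_t+\Delta)\bar\phi$. The data belong to $\mathcal D_p$, and $\bar y,\bar\phi$ are the state and adjoint of $\bar u=0$. By (6.1), the function $g=\bar y\bar\phi$ is bounded and satisfies $g\ge\zeta\bar\phi^2>0$ a.e. Hence $\bar u$ is stationary and $C_{\bar u}=\{0\}$.

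**Step 4. Controls with lower cost.** We omit the index $n$ and write $O(\lambda^\infty)$ for terms that are uniformly smaller than every power of $\lambda$. Let
$$R=\{2\lambda^2<\tau<3\lambda^2,\ |x|<\lambda\},\qquad v=\lambda^{1+\mu}1_R+\lambda1_{R'}.$$
Since $\bar\phi<0$ on $R'$, this set meets no $G_j$. Thus
$$v\bar y=\lambda^{1-\iota}1_R+O(\lambda^\infty),\qquad w:=y_v-\bar y=\lambda^{1-\iota}S_v1_R+O(\lambda^\infty).$$
As $0\le v\le1$, we have $\mathcal K1_R\le S_v1_R\le C\mathcal K1_R$. The function $\mathcal K1_R$ vanishes for $\tau>3\lambda^2$. By contractivity of $P_\tau$ and (5.3),
$$\mathcal K1_R\le\lambda^2,\qquad\|\mathcal K1_R(t)\|_Y\le C\lambda^{2+d/2},\qquad\mathcal K1_R\ge c\lambda^2\ \text{ on }R'.$$
Together with (6.1), this gives
$$J'(0)v+\|v\|_2^2\le C\lambda^{D+2},\qquad\|w\|_2^2\le C\lambda^{D+6-2\iota},\qquad\|w(T)\|_Y^2\le C\lambda^{D+4-2\iota}.$$
The last term enters the cost only when $\iota=1$. Hence $N(v)^2\le C\lambda^{D+2}$ in both cases. For large $n$, we also have $\int_Rv\bar\phi w\le C\lambda^{D+5}$ and
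$$\int_{R'}v\bar\phi w\le-c\,\lambda\cdot\lambda^{\iota-2-\mu}\cdot\lambda^{3-\iota}\cdot\lambda^{D+\mu/2}=-c\lambda^{D+2-\mu/2}.$$
By Lemma 3.1,
$$J(v)-J(0)\le C\lambda^{D+2}-c\lambda^{D+2-\mu/2}<0$$
for large $n$, while $\|v\|_\infty=\lambda\to0$. □

**Remark 6.1.** In case (A) with $d=3$, $p=2$, and $b=0$, the only target is the fixed element $y_T\in Y$. The operator $B:U\times Y\to Y$ is bounded, the embedding $V\hookrightarrow Y$ is compact, and $f\in L^2(0,T;V^*)$. Thus the conclusion of [10, Theorem 5.3] fails for general energy data already in three dimensions.

## 7. Conclusion

Under Assumptions 2.1 and 4.1, positivity of the Hessian on the critical cone yields quadratic growth at a stationary control, on finite and infinite horizons. For the box-constrained systems (5.1), the exact thresholds in the scale $\mathcal D_p$, $p\ge2$, are $p=d$ with a terminal cost and $p=d/2$ without one, and both endpoints are included. Under the sign conditions (H3), energy data suffice in every dimension.

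Several questions remain. Our counterexamples use a rough forcing term and, in case (B), a time-dependent target. They do not determine the thresholds for $f=0$, or for time-independent running targets. We have not proved necessity of (1.3) for quadratic growth under (H3) alone. Hyperbolic systems and the case $r=0$ are also outside the present analysis.

## References

[1] A. Ahmad Ali, K. Deckelnick, M. Hinze, Global minima for semilinear optimal control problems, Comput. Optim. Appl. 65 (2016), 261–288.

[2] M.S. Aronna, F. Tröltzsch, First and second order optimality conditions for the control of Fokker–Planck equations, ESAIM Control Optim. Calc. Var. 27 (2021), 15.

[3] T. Bayen, J.F. Bonnans, F.J. Silva, Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations, Trans. Amer. Math. Soc. 366 (2014), 2063–2087.

[4] J.F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, 2000.

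[5] E. Casas, K. Kunisch, Infinite horizon optimal control problems with discount factors, arXiv:2604.21577, 2026.

[6] E. Casas, M. Mateos, Boundary bilinear control of semilinear parabolic PDEs: quadratic convergence of the SQP method, arXiv:2505.24237, 2025.

[7] E. Casas, F. Tröltzsch, Second order analysis for optimal control problems: improving results expected from abstract theory, SIAM J. Optim. 22 (2012), 261–279.

[8] E. Casas, D. Wachsmuth, G. Wachsmuth, Second-order analysis and numerical approximation for bang-bang bilinear control problems, SIAM J. Control Optim. 56 (2018), 4203–4227.

[9] S. Chanillo, A note on commutators, Indiana Univ. Math. J. 31 (1982), 7–16.

[10] R. El Mezegueldy, Necessary and sufficient optimality conditions for a class of bilinear systems in infinite-dimensional spaces, Appl. Set-Valued Anal. Optim. 8 (2026), 393–419.

[11] R. El Mezegueldy, Z. Dardour, First and second-order optimality conditions for a bilinear controlled wave equation on an infinite horizon, Minimax Theory Appl. 11 (2026), 31–51.

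[12] R. El Mezegueldy, Z. Dardour, Sparse optimal control for a class of infinite-dimensional bilinear systems: optimality conditions and uniqueness, arXiv:2611.23098, 2026.

[13] R. El Mezegueldy, S. Yahyaoui, M. Ouzahra, Optimal control for infinite-horizon bilinear systems subject to a set of vector-valued functions, Evol. Equ. Control Theory 22 (2026), 106–144.

[14] G.B. Folland, E.M. Stein, Hardy Spaces on Homogeneous Groups, Princeton University Press, 1982.

[15] P. Gyrya, L. Saloff-Coste, Neumann and Dirichlet heat kernels in inner uniform domains, Astérisque 336 (2011).

[16] L.I. Hedberg, On certain convolution inequalities, Proc. Amer. Math. Soc. 36 (1972), 505–510.

[17] O.A. Ladyzhenskaya, V.A. Solonnikov, N.N. Ural'tseva, Linear and Quasilinear Equations of Parabolic Type, American Mathematical Society, 1968.

[18] J.-L. Lions, Optimal Control of Systems Governed by Partial Differential Equations, Springer, 1971.

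[19] P. Michel, S. Mischler, B. Perthame, General relative entropy inequality: an illustration on growth models, J. Math. Pures Appl. 84 (2005), 1235–1260.

[20] E.M. Ouhabaz, Analysis of Heat Equations on Domains, Princeton University Press, 2005.

[21] B. Vexler, Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations, arXiv:2611.36641, 2026.
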